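# A potential-function proof for the constrained level method with on-demand accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fábián extended the on-demand accuracy approach to convex problems with a constraint function. His convergence proof follows the classical analysis of the constrained level method: it divides the iterations into runs, and the runs into blocks separated by critical iterations.

We give a proof that needs neither subdivision. It sums two one-step inequalities. For Lipschitz convex functions over a bounded polyhedron, with minorizing cuts of bounded slope and upper estimates that stay fixed once recorded, it yields the bound $O(\epsilon^{-2}\ln(1/\epsilon))$ on the number of iterations.

The proof also shows that the descent target rule may be applied in every iteration after the first, with any weight $0<\kappa<1$, whatever the level parameter.

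**Keywords.** convex programming, level methods, inexact oracles, potential functions, stochastic programming.

## 1 Introduction

In this paper we give a short proof of the main convergence result of Fábián [6]. The result states that the partly asymptotically exact constrained level method finds an $\epsilon$-optimal solution, and that cuts passing a certain descent target test can be accepted without evaluating the functions (Section B.2.2 and Corollary 13 there). The argument of [6] gives an iteration bound of order $\epsilon^{-2}\ln(1/\epsilon)$.

The constrained level method is due to Lemaréchal, Nemirovskii, and Nesterov [8], and an inexact version to Fábián [5]. Oliveira and Sagastizábal [11] introduced oracles with on-demand accuracy for unconstrained level methods. The approach of [6] was developed further and tested by Wolf et al. [14] and Fábián et al. [7]; our comparisons refer to the text of [6]. Van Ackooij and Oliveira [13] study other constrained level methods with inexact oracles. Deng, Lan, and Lin [4] call a level method inside a root-finding loop.

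The proof in [6] is layered, like the one in [8]. The iterations are divided into runs with a constant dual variable, and the runs are counted. Each run is divided at its critical iterations. The level sets of each resulting block have a common point, which bounds the length of the block, and these lengths are added as a geometric series. A separate argument justifies the descent target, but only after non-critical iterations.

We replace this construction with a potential that never increases, even when the dual variable changes. It is the maximum of a model gap, weighted slightly in favor of points far from the current iterate. The weight is nearly constant, so a maximizer lies in the level set. Each projection therefore lowers the potential, which bounds the sum of the squared step lengths. A second inequality shows that the steps are long on average until the method stops.

We know of no earlier use of this potential, but several other ingredients are borrowed. The projection inequality, the estimate (7), and the use of Lipschitz continuity in both variables come from [8]. Estimate (8) is the one-dimensional case of the movement bound for Steiner points of nested sets, due to Bubeck et al. [3]. Movement bounds were recently applied to other level-type methods by Loginov et al. [9] and by Martínez-Rubio and Guzmán [10]. The quantity $P_i$ below resembles the products of values and slopes used to analyze Newton-type root finding; see Aravkin et al. [2].

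Section 2 states the method and the theorem, and Section 3 contains the proof. Section 4 returns to risk-averse two-stage problems. Two refinements of the bound are proved in the Appendix.

## 2 The constrained level method with on-demand accuracy

We consider the problem

$$
\min\ \varphi(x)\quad\text{such that}\quad x\in X,\ \ \psi(x)\le 0. \tag{1}
$$

Here $X\subset\mathbb R^n$ is a bounded convex polyhedron of Euclidean diameter $D>0$. The functions $\varphi,\psi$ are convex and $\Lambda$-Lipschitz on $X$, and $\psi$ vanishes at some point of $X$. The optimal value is denoted by $\Phi$.

### 2.1 Model functions and upper estimates

At the iterate $x_j$ the oracle returns affine functions $l_j,l_j'$ with

$$
l_j\le\varphi\ \text{ and }\ l'_j\le\psi\ \text{ on } X,\qquad \|\nabla l_j\|,\ \|\nabla l'_j\|\le\Lambda. \tag{2}
$$

These define $\Lambda$-Lipschitz model functions, a relaxed feasible set, and a lower bound on $\Phi$:

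$$
\varphi_i=\max_{j\le i}l_j,\qquad \psi_i=\max_{j\le i}l'_j,\qquad F_i=\{x\in X\mid\psi_i(x)\le0\},\qquad \underline\Phi_i=\min_{F_i}\varphi_i .
$$

At some iterates, called *substantial*, the cuts are certified to be accurate within a tolerance $\delta_j$. Let $\mathcal S_i$ be the set of their indices up to $i$. For each of them we record the upper estimates

$$
a_j=\varphi_j(x_j)+\delta_j\ \ge\ \varphi(x_j),\qquad b_j=\psi_j(x_j)+\delta_j\ \ge\ \psi(x_j). \tag{3}
$$

For $0\le\alpha\le1$, put

$$
\vartheta_i(x,\alpha)=\alpha\varphi_i(x)+(1-\alpha)\psi_i(x),\qquad
\overline\theta_i(\alpha)=\min_{j\in\mathcal S_i}\{\alpha a_j+(1-\alpha)b_j\},
$$

$$
h_i(\alpha)=\overline\theta_i(\alpha)-\alpha\underline\Phi_i,\qquad H_i=\max_{0\le\alpha\le1}h_i(\alpha).
$$

The function $h_i$ is concave. As $i$ grows, $\varphi_i,\psi_i,\underline\Phi_i$ can only increase, and $F_i,\overline\theta_i,h_i,H_i$ can only decrease.

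By linear programming duality there are convex weights $\varrho_j$ $(j\in\mathcal S_i)$ with

$$
\max\Big\{\sum\varrho_ja_j-\underline\Phi_i,\ \sum\varrho_jb_j\Big\}=H_i .
$$

By (3) and convexity, the point $x_i^\star=\sum\varrho_jx_j\in X$ satisfies

$$
\varphi(x_i^\star)\le\Phi+H_i,\qquad \psi(x_i^\star)\le H_i. \tag{4}
$$

### 2.2 Applying a descent target in every iteration

**Algorithm 1** *The constrained level method with a descent target.*

*1.0 Parameters.* Choose $\epsilon>0$, numbers $\lambda,\mu,\kappa\in(0,1)$, a point $x_1\in X$, and $\delta_1\ge0$. Start with $i=1$ and $\mathcal S_0=\emptyset$.

*1.1 Oracle call.* If $i>1$, choose $\delta_i$ with $0\le\delta_i\le\kappa(1-\lambda)g_{i-1}$. Obtain cuts satisfying (2) and one of the following alternatives.

- *(a)* $l_i(x_i)+\delta_i\ge\varphi(x_i)$ and $l'_i(x_i)+\delta_i\ge\psi(x_i)$. Put $\mathcal S_i=\mathcal S_{i-1}\cup\{i\}$.
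- *(b)* $i>1$ and
$$\alpha_{i-1}l_i(x_i)+(1-\alpha_{i-1})l'_i(x_i)\ \ge\ \kappa\,\vartheta_{i-1}(x_i,\alpha_{i-1})+(1-\kappa)\,\overline\theta_{i-1}(\alpha_{i-1}).$$
Put $\mathcal S_i=\mathcal S_{i-1}$.

*1.2 Stopping test.* If $H_i<\epsilon$, return $x_i^\star$.

*1.3 Dual step.* Let $I_i=\{\alpha\in[0,1]\mid h_i(\alpha)\ge0\}$. Keep $\alpha_i=\alpha_{i-1}$ if $i>1$ and this point lies in $I_i$, at distance at least $\frac\mu2|I_i|$ from both ends. Otherwise let $\alpha_i$ be the midpoint of $I_i$. Put $g_i=h_i(\alpha_i)$.

*1.4 Primal step.* Obtain $x_{i+1}$ by projecting $x_i$ onto

$$
X_i=\{x\in X\mid \vartheta_i(x,\alpha_i)\le\alpha_i\underline\Phi_i+\lambda g_i\}.
$$

Return to *1.1* with $i+1$ in place of $i$.

The convex set $X_i$ is nonempty, since it contains the minimizers of $\varphi_i$ over $F_i$. We call an iteration *complete* if it reaches step *1.4*. For such an iteration, define

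$$
s_i=\|x_{i+1}-x_i\|,\qquad e_i(x,\alpha)=\overline\theta_i(\alpha)-\vartheta_i(x,\alpha),\qquad p_i=e_i(x_{i+1},\alpha_i).
$$

Thus $p_i$ is the decrease that the model predicts at the new iterate. From $x_{i+1}\in X_i$ we get

$$
p_i\ge(1-\lambda)g_i,\qquad\text{and hence}\qquad \delta_{i+1}\le\kappa p_i. \tag{5}
$$

In this notation, the right-hand side of *(b)* is $\overline\theta_{i-1}(\alpha_{i-1})-\kappa p_{i-1}$.

**Remark 2** Algorithm 1 contains the method of [6, Section B.2.2]. That method takes $\delta_i=\gamma g_{i-1}$ with $\gamma=\kappa(1-\lambda)$, and requires $\kappa<1-\lambda$. Its second alternative has the right-hand side $\overline\theta_{i-1}(\alpha_{i-1})-\delta_i$, so it implies *(b)* by (5). Test *(b)* itself is the rule of [6, Corollary 13], without the restriction to non-critical iterations. The exact and partly inexact constrained methods are covered by $\delta_i=0$.

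Displays (59) and (60) of [6] print the current models $\varphi_i,\psi_i$ where (3) has $\varphi_j,\psi_j$. We follow (46) of that paper and its formula for $\overline\theta_i$ in Section B.2.2. This is the reading under which $h_i$ is monotone, as the proof given there also requires.

**Theorem 3** *Let $B=\Lambda D+\delta_1$ and $\chi=(1-\kappa)(1-\lambda)\mu$. For $0<\epsilon\le B$, Algorithm 1 applied to problem (1) stops after at most*

$$
\frac{80}{\lambda\mu}\left(\frac{\Lambda D}{\chi\epsilon}\right)^2\ln\frac{5B}{\epsilon}\ +\ \frac{10B}{\chi\epsilon} \tag{6}
$$

*complete iterations. For $\epsilon>B$ it stops at the first test. The returned point $x^\star\in X$ satisfies $\varphi(x^\star)<\Phi+\epsilon$ and $\psi(x^\star)<\epsilon$.*

## 3 Convergence

### 3.1 Elementary bounds

Let $P_i=\max_{0\le\beta\le1}\beta h_i(\beta)$. In a complete iteration $H_i>0$, so $0<P_i\le H_i$ and $|I_i|>0$.

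**Observation 4** *Over the complete iterations we have*

$$
g_i\ge\tfrac12\mu H_i, \tag{7}
$$

$$
\sum_{i>1}|\alpha_i-\alpha_{i-1}|\le\tfrac12, \tag{8}
$$

$$
P_i\ge\tfrac14\alpha H_i\qquad(\alpha\in I_i). \tag{9}
$$

*Proof.* Let $\alpha^\circ$ maximize $h_i$. By step *1.3*, $\alpha_i$ is a convex combination of $\alpha^\circ$ and an end of $I_i$, with weight at least $\mu/2$ on $\alpha^\circ$. Concavity gives (7).

The successive values of the dual variable are midpoints of nested subintervals of $[0,1]$. The midpoints of intervals $J'\subset J$ differ by at most $(|J|-|J'|)/2$. These bounds telescope to (8).

For (9), take $\beta=(\alpha+\alpha^\circ)/2$. Then $\beta\ge\alpha/2$ and $h_i(\beta)\ge H_i/2$. □

**Observation 5** *For $x\in X$, the functions $e_i(x,\cdot)$ and $h_i$ are bounded above by $B$ and are $3B$-Lipschitz on $[0,1]$.*

*Proof.* Let $j\in\mathcal S_i$. By (3), the differences $a_j-\varphi_i(x_j)$, $b_j-\psi_i(x_j)$, and $b_j-\psi(x_j)$ lie in $[0,\delta_j]$. Since $\varphi_i,\psi_i,\psi$ are $\Lambda$-Lipschitz and $\psi$ has a zero, the numbers

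$$
a_j-\varphi_i(x),\qquad b_j-\psi_i(x),\qquad a_j-\underline\Phi_i,\qquad b_j
$$

lie in $[-\Lambda D,\ \Lambda D+\delta_j]$. Each of $e_i(x,\alpha)$ and $h_i(\alpha)$ is a minimum over $j$ of combinations of two of these numbers, with weights $\alpha$ and $1-\alpha$.

Taking $j=1$ gives the upper bound $B$. Then (5) gives $\delta_j\le B$ for every $j$. Hence the slopes in $\alpha$ are at most $2\Lambda D+B\le3B$ in absolute value. □

### 3.2 A potential function

Let $\nu=\lambda\mu/10$. For $x\in X$ define

$$
V_i(x)=\max_{w\in F_i,\ 0\le\beta\le1}\ \beta\,\big(\overline\theta_i(\beta)-\beta\varphi_i(w)\big)\,\exp\frac{\nu\|w-x\|^2}{D^2}.
$$

Without the exponential weight, which lies in $[1,\mathrm e^\nu]$, the maximum would be $P_i$. Moreover, $F_i$, $\overline\theta_i$, and $-\varphi_i$ can only decrease with $i$. Therefore

$$
P_i\le V_i(x)\le \mathrm e^{\nu}P_i\qquad\text{and}\qquad V_{i+1}(x)\le V_i(x). \tag{10}
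$$

**Proposition 6** *In every complete iteration,*

$$
V_i(x_{i+1})\le\exp\!\big(-\nu s_i^2/D^2\big)\,V_i(x_i).
$$

*Proof.* Let $(w,\beta)$ attain the maximum in $V_i(x_{i+1})$, and put $d=\varphi_i(w)-\underline\Phi_i\ge0$. By (10),

$$
\beta\big(h_i(\beta)-\beta d\big)\ \ge\ \mathrm e^{-\nu}P_i\ \ge\ (1-\nu)P_i\ >\ 0 .
$$

Inserting $P_i\ge\beta h_i(\beta)$ gives $\beta d\le\nu h_i(\beta)\le\nu H_i$. Inserting $P_i\ge\alpha_iH_i/4$ gives $\beta H_i\ge(1-\nu)\alpha_iH_i/4$, so $\alpha_i\le5\beta$. With (7), these yield

$$
\alpha_i d\ \le\ 5\nu H_i\ =\ \tfrac12\lambda\mu H_i\ \le\ \lambda g_i .
$$

As $\psi_i(w)\le0$, it follows that $w\in X_i$. Since $x_{i+1}$ is the projection of $x_i$ onto this convex set,

$$
\|w-x_i\|^2\ge\|w-x_{i+1}\|^2+s_i^2 .
$$

Using the same pair $(w,\beta)$ in the definition of $V_i(x_i)$ proves the claim. □

### 3.3 The effect of the oracle

**Proposition 7** *In every complete iteration $i>1$,*

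$$
p_i\le\kappa p_{i-1}+\Lambda s_i+3B\,|\alpha_i-\alpha_{i-1}| .
$$

*Proof.* Both alternatives of step *1.1* give $e_i(x_i,\alpha_{i-1})\le\kappa p_{i-1}$. Indeed, in case *(a)* we have $i\in\mathcal S_i$, so $e_i(x_i,\alpha_{i-1})\le\delta_i\le\kappa p_{i-1}$ by (3) and (5). In case *(b)* we have $\overline\theta_i=\overline\theta_{i-1}$, and the new cuts give $\vartheta_i(x_i,\alpha_{i-1})\ge\overline\theta_{i-1}(\alpha_{i-1})-\kappa p_{i-1}$.

Now move from $(x_i,\alpha_{i-1})$ to $(x_{i+1},\alpha_i)$. The claim follows because $e_i$ is $\Lambda$-Lipschitz in $x$ and $3B$-Lipschitz in $\alpha$. □

### 3.4 Summing the two inequalities

*Proof of Theorem 3.* The quality of the returned point follows from (4), and the case $\epsilon>B$ from $H_1\le B$. Suppose that iterations $1,\dots,N$ are complete, so that $\epsilon\le H_i\le B$ for $i\le N$.

The function $h_N$ is $3B$-Lipschitz and its maximum is at least $\epsilon$, hence $|I_N|\ge\epsilon/(3B)$. Applying (9) to the upper end of $I_N$ gives $P_N\ge\epsilon^2/(12B)$. By Proposition 6 and (10),

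$$
\frac{\nu}{D^2}\sum_{i=1}^Ns_i^2\ \le\ \ln\frac{V_1(x_1)}{V_N(x_{N+1})}\ \le\ \ln\frac{2H_1}{P_N}\ \le\ 2\ln\frac{5B}{\epsilon}. \tag{11}
$$

Next, add the inequalities of Proposition 7 to $p_1\le B$, and use (8):

$$
(1-\kappa)\sum_{i=1}^Np_i\ \le\ \Lambda\sum_{i=1}^Ns_i+\frac52B .
$$

By (5) and (7), the left-hand side is at least $N\chi\epsilon/2$. On the right, use $\Lambda s_i\le\chi\epsilon/4+\Lambda^2s_i^2/(\chi\epsilon)$. This gives

$$
N\ \le\ \frac{4\Lambda^2}{(\chi\epsilon)^2}\sum_{i=1}^Ns_i^2+\frac{10B}{\chi\epsilon}. \tag{12}
$$

Substituting (11) into (12) yields (6). □

## 4 Application to risk-averse two-stage problems

Consider a linear two-stage problem with finitely many scenarios $\omega$, of probabilities $\pi_\omega$. Assume that the recourse functions $q_\omega$ are finite on the bounded first-stage polyhedron $Z$. Let $T$ be a compact interval containing all their values on $Z$.

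The formula of Rockafellar and Uryasev [12] reads $\mathrm{CVaR}_\tau(Q)=\min_t\{t+\frac1\tau\mathrm E[Q-t]_+\}$ for $0<\tau\le1$. For a finite distribution the minimum is attained at a realization of $Q$. Hence the CVaR-constrained model of Ahmed [1], as treated in [6], has the form (1) with $X=Z\times T$ and

$$
\varphi(z,t)=c^Tz+\sum_\omega\pi_\omega q_\omega(z),\qquad
\psi(z,t)=t+\frac1\tau\sum_\omega\pi_\omega[q_\omega(z)-t]_+-\rho ,
$$

where $\rho$ is the risk limit. As before, we assume that $\psi$ has a zero. We also assume that the second-stage solver returns dual vectors from a fixed finite set, as happens with basic solutions.

Each stored dual vector gives an affine minorant of the corresponding $q_\omega$. Replacing every $q_\omega$ by the maximum of its stored minorants gives the disaggregate models of $\varphi$ and $\psi$. Their affine pieces satisfy (2), with a constant $\Lambda$ independent of the iteration.

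For $i>1$ the oracle first tries the pieces that are active at the current iterate. For these, test *(b)* is exactly rule (25) of [6]. If the test fails, or if $i=1$, the oracle solves the second-stage problems and stores the dual solutions. The active pieces are then exact, so *(a)* holds with $\delta_i=0$. Theorem 3 applies to this oracle. In particular, no extra second-stage solutions are needed after critical iterations.

## 5 Conclusion and discussion

The convergence of the method rests on two one-step inequalities. Proposition 6 describes the projection, and Proposition 7 describes the oracle. Changes of the dual variable do not affect the potential, and they enter the second inequality only through their total variation. Consequently there are no runs or blocks to count.

In [6] it is desirable to take $\kappa$ close to 1, so that stored information is used as often as possible. The condition $\kappa<1-\lambda$ then forces $\lambda$ close to 0, which weakens the regularization. Theorem 3 allows the two parameters to be chosen independently, at the price of a factor $(1-\kappa)^{-2}$ in the bound.

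We have not optimized the constant. As $\mu\to0$ it grows like $\mu^{-3}$, whereas the classical argument gives $\mu^{-2}$. As in [6], all cuts are kept in the models.

## Appendix

## A Refinements of the iteration bound

The factor $\ln(1/\epsilon)$ disappears when a Lagrange multiplier exists. This is always the case for polyhedral problems, such as those of Section 4. Deng, Lan, and Lin [4] obtain multiplier-dependent bounds without this factor for their root-finding methods with exact oracles.

**Corollary 8** *In the setting of Theorem 3, suppose that $\varphi+y\psi\ge\Phi$ on $X$ for some $y\ge0$. Then the number of complete iterations is at most*

$$
\frac{54}{\lambda\mu}\left(\frac{\Lambda D}{\chi\epsilon}\right)^2\ln\big(16(1+y)\big)+\frac{20B}{\chi\epsilon}.
$$

*Proof.* By (3), $a_j+yb_j\ge\Phi\ge\underline\Phi_i$ for $j\in\mathcal S_i$. Thus $1/(1+y)\in I_i$, and (9) gives $P_i\ge H_i/(4(1+y))$.

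For $\eta\ge\epsilon$, the iterations with $\eta\le H_i<2\eta$ are consecutive, say $k\le i\le m$. Take the sums in Section 3.4 over this range, using $p_k\le B$. The bound in (11) becomes $\ln(2H_k/P_m)\le\ln(16(1+y))$, and (12) holds with $\eta$ in place of $\epsilon$. Hence

$$
m-k+1\le\frac{40}{\lambda\mu}\left(\frac{\Lambda D}{\chi\eta}\right)^2\ln\big(16(1+y)\big)+\frac{10B}{\chi\eta}.
$$

Add these bounds for $\eta=\epsilon,2\epsilon,4\epsilon,\dots$ □

**Remark 9** The second term of (6) matters only for a very large initial tolerance $\delta_1$. It can be replaced by $O(\ln^2(5B/\epsilon))$ if the first term is multiplied by 4. The implied constant depends only on $\lambda,\mu,\kappa$.

To see this, unroll Proposition 7 and use (8):

$$
p_i\le\Lambda\sum_{j\le i}\kappa^{i-j}s_j+\tfrac52B\,\kappa^{i-r}.
$$

Here $r\le i$ is the last index at which the dual variable changed, and $r=1$ if there is none.

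We count the changes as in [8]. When the midpoint of an earlier interval $J$ is abandoned in iteration $i$, one half of $J$ contains a part of $I_i$ of length $(1-\mu/2)|I_i|$. Thus $|I_i|\le|J|/(2-\mu)$. Since $|I_N|\ge\epsilon/(3B)$, there are $O(\ln(5B/\epsilon))$ changes.

The term $\frac52B\kappa^{i-r}$ therefore exceeds $(1-\lambda)\mu\epsilon/4$ for only $K=O(\ln^2(5B/\epsilon))$ indices. Summing over the other indices, with $p_i\ge(1-\lambda)\mu\epsilon/2$, gives

$$
(N-K)\chi\epsilon\ \le\ 4\Lambda\sum_{i=1}^N s_i\ \le\ \frac{N\chi\epsilon}{2}+\frac{8\Lambda^2}{\chi\epsilon}\sum_{i=1}^N s_i^2 .
$$

So $N\le16\Lambda^2\sum s_i^2/(\chi\epsilon)^2+2K$, and (11) completes the argument.

## References

[1] Ahmed, S. (2006). Convexity and decomposition of mean-risk stochastic programs. *Mathematical Programming* **106**, 433-446.

[2] Aravkin, A.Y., J.V. Burke, D. Drusvyatskiy, M.P. Friedlander, and S. Roy (2019). Level-set methods for convex optimization. *Mathematical Programming* **174**, 359-390.

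[3] Bubeck, S., B. Klartag, Y.T. Lee, Y. Li, and M. Sellke (2020). Chasing nested convex bodies nearly optimally. In: *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms.*

[4] Deng, Q., G. Lan, and Z. Lin (2024, revised 2026). Uniformly optimal and parameter-free first-order methods for convex and function-constrained optimization. arXiv:2412.06319.

[5] Fábián, C.I. (2000). Bundle-type methods for inexact data. *Central European Journal of Operations Research* **8**, 35-55.

[6] Fábián, C.I. (2012). Computational aspects of risk-averse optimization in two-stage stochastic models. *Optimization Online,* August 2012; revised version.

[7] Fábián, C.I., C. Wolf, A. Koberstein, and L. Suhl (2015). Risk-averse optimization in two-stage stochastic models: computational aspects and a study. *SIAM Journal on Optimization* **25**, 28-52.

[8] Lemaréchal, C., A. Nemirovskii, and Yu. Nesterov (1995). New variants of bundle methods. *Mathematical Programming* **69**, 111-147.

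[9] Loginov, T., A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, and D. Dvinskikh (2026). The complexity of convex optimization with mismatched geometry. arXiv:2609.32910.

[10] Martínez-Rubio, D. and C. Guzmán (2026). Stable movement for nondual Lipschitz convex optimization: efficiency and nearly optimal oracle rates. arXiv:2609.20701.

[11] Oliveira, W. and C. Sagastizábal (2012). Level bundle methods for oracles with on-demand accuracy. *Optimization Online,* March 2012.

[12] Rockafellar, R.T. and S. Uryasev (2002). Conditional value-at-risk for general loss distributions. *Journal of Banking & Finance* **26**, 1443-1471.

[13] Van Ackooij, W. and W. de Oliveira (2014). Level bundle methods for constrained convex optimization with various oracles. *Computational Optimization and Applications* **57**, 555-597.

[14] Wolf, C., C.I. Fábián, A. Koberstein, and L. Suhl (2014). Applying oracles of on-demand accuracy in two-stage stochastic programming – a computational study. *European Journal of Operational Research* **239**, 437-448.
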